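# Exact Bayesian Neural Networks Pay (n/2) log k Nats for Each Concept of Order k

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which interactive concepts a Bayesian neural network (BNN) encodes, with no mean-field assumption on its posterior. Consider any network on $n$ binary inputs whose first layer is fully connected and has a Gaussian prior. We prove that the prior probability of encoding a given concept of order $k$ is at most $k^{-(1/2-o(1))n}$, and that these costs multiply over independent concepts. The bounds hold for every width, depth and activation. For deep ReLU networks in a polynomial range of widths they are attained, which gives the log-evidence to first order and identifies the learned concepts. In particular, a noiseless concept of order $k$ is ignored below $\frac n2\log_2k$ samples and fully learned above. The mean-field variational optimum follows the same rule.

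## 1. Introduction

A BNN predicts by averaging over a distribution on its weights. Ren et al. (2023) argued that this makes complex *interactive concepts* hard to encode. A concept is a set of input variables that act jointly, and its *order* is the size of that set.

Their argument concerns mean-field variational BNNs. It replaces the BNN by an experimentally fitted surrogate, and replaces training by a regression on concepts that are assumed independent. This leaves open whether Bayesian inference itself has the bias, how strong it is, and which concepts survive it. We answer these questions for uniform binary inputs.

**Complex concepts have a price that width and depth cannot reduce.** Encoding a concept of order $k$ costs at least about $\frac n2\log k$ nats of prior probability. A fixed family of concepts costs the sum of these prices over its cheapest basis (Theorem 2.4). Moreover, on any data set with evidence $\mathcal Z$, the exact posterior prediction has almost no weight on orders much above $\mathcal Z^{-2/n}$ (Corollary 2.3).

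**The price decides what is learned.** Given $N$ samples, a deep ReLU BNN selects the family of concepts that minimizes

$$N\cdot(\text{entropy of the label given the family})+(\text{price of the family}).$$

It learns the selected concepts at full strength and drops the others (Theorem 2.5).

The proof has three steps. First, after a few weight measurements are revealed, an arbitrary posterior acts on a typical input like a sum of independent feature noises. Second, such a sum can carry high-order concepts only if its terms are very precise, and precision is improbable under the prior. Third, an explicit mean-field distribution pays exactly this price to first order.

**The bias is real, but only logarithmic in the order.** Each further $n$ samples multiply the learnable order by about four. In the setting of Theorem 2.5, the bias comes from the Gaussian prior, and the mean-field approximation adds nothing to it at leading order.

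## 2. BNNs encode a concept only when it pays for its order

Inputs $x$ are uniform on $\{\pm1\}^n$, labels are $\pm1$, and logarithms are natural. A *network with a Gaussian first layer* is a function

$$f_\theta(x)=g(Wx,\zeta)\in[-1,1],\qquad\theta=(W,\zeta).$$

Under the prior $p$, the matrix $W\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries and is independent of $\zeta$. The width $m$, the measurable function $g$ and the prior on $\zeta$ are arbitrary. Thus $g$ and $\zeta$ contain all biases, scale factors and upper layers.

The likelihood is $p(y|x,\theta)=(1+yf_\theta(x))/2$. The evidence of a data set $\mathcal D$ is $\mathcal Z=\mathbb E_p\,p(\mathcal D|\theta)$. A weight distribution $q$ predicts $F_q=\mathbb E_qf_\theta$. Mean-field inference (Blundell et al., 2015) minimizes

$$\mathcal F(q)=-\mathbb E_q\log p(\mathcal D|\theta)+\mathrm{KL}(q\|p)=-\log\mathcal Z+\mathrm{KL}\big(q\,\|\,p(\cdot|\mathcal D)\big)\tag{1}$$

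over Gaussians with diagonal covariance.

### 2.1 Preliminaries: concepts and their orders

Write $\chi_S(x)=\prod_{i\in S}x_i$ and $F=\sum_S\hat F(S)\chi_S$. Let $x_T$ be the masked sample in which the variables outside $T$ take their opposite values. The Harsanyi interaction used by Ren et al. is then

$$I(S|x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}F(x_T)=2^{|S|}\sum_{A\supseteq S}(-1)^{|A\setminus S|}\hat F(A)\chi_A(x).$$

Hence $\hat F(S)=2^{-|S|}\mathbb E_x[\chi_S(x)I(S|x)]$. We call this normalized average the *effect* of the concept $S$. The quantity

$$\mathrm{Tail}_k(F)=\sum_{|S|\ge k}\hat F(S)^2$$

is the least mean squared error, over all masked samples, of an explanation by AND relationships of order below $k$.

**Independent concepts.** Subsets of $[n]$ form an $\mathbb F_2$-vector space under symmetric difference. Independence, spans and bases refer to this structure. For a subspace $V$, define

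$$M(V)=\min\{|S_1|\cdots|S_s|:\ S_1,\dots,S_s\text{ is a basis of }V\},\qquad M(\{\emptyset\})=1.$$

### 2.2 Weight uncertainty acts as a sum of independent feature noises

For a random vector or matrix $Y$, let $D(Y)$ be the KL divergence of its law from the standard Gaussian. Let $\theta\sim q$, where $dq/dp\le e^{nR}$. Take a sufficiently large $\lambda$ and a power of two $b$, put $B=\lfloor n/b\rfloor$, and assume

$$1\le R\le\lambda,\qquad b\ge\lambda^5,\qquad\lambda^5\le B\le e^\lambda.\tag{2}$$

Independently of $\theta$, draw the following *design* $\Omega$.

1. Partition $[n]$ uniformly into blocks $J_1,\dots,J_B$ of size $b$ and a remainder $J_0$.
2. On each block place a Hadamard matrix. Give its rows and columns independent uniform signs, and permute its rows uniformly. Dividing the rows by $\sqrt b$ gives orthonormal vectors $u_{a,1},\dots,u_{a,b}\in\mathbb R^n$. Put $u_a=u_{a,b}$.
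3. Let $x$ equal $\sqrt b\,u_a$ on $J_a$ and be uniform on $J_0$. Then $x$ is uniform and independent of the partition.
4. Draw $\pi$ uniformly from $[0,1/\lambda]$. *Pin* each pair $(a,r)$ with $a\ge2$ and $r\le b/2$ independently with probability $\pi$.

With $Y_{a,r}=Wu_{a,r}$ and $Y_a=Wu_a$, the first-layer feature is

$$Wx=W_{J_0}x_{J_0}+\sqrt b\,(Y_1+\dots+Y_B).$$

Let $O$ consist of $\zeta$, the columns $W_{J_0}$ and the pinned $Y_{a,r}$. Let $\Omega_0$ consist of the partition, $x_{J_0}$, the pinned pairs with their vectors, and the unordered sets

$$\mathcal U_a=\{\pm u_{a,r}:(a,r)\text{ is not pinned}\},\qquad a\ge2.$$

The *side information* is $\mathcal S=(\Omega_0,O)$. Given $\mathcal S$, the variables $\theta,u_1,\dots,u_B$ are independent, $x_{J_1}$ is uniform, and $u_a$ is uniform on $\mathcal U_a$ for $a\ge2$. Let $\nu_u$ be the law of $Wu$ given $\mathcal S$, and let $\rho_a=\mathbb E[D(\nu_{u_a})\mid\mathcal S]$.

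**Lemma 2.1** (Proof in Appendix B.2). *Under (2),*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Y_1+\dots+Y_B\mid\mathcal S,x),\ \nu_{u_1}*\dots*\nu_{u_B}\big)\le5/\lambda.$$

*Moreover, $\mathbb E\rho_1\le4R$, and with probability at least $1-1/\lambda$,*

$$\frac1{B-1}\sum_{a\ge2}\rho_a\le R+3.\tag{3}$$

This is a proved counterpart of the surrogate model of Ren et al. Its error does not depend on the width.

### 2.3 High-order concepts are improbable under the prior

**Theorem 2.2** (Proof in Appendix B.4). *There is an absolute constant $C$ with the following property. For every network with a Gaussian first layer, $R\ge1$, $\epsilon\in(0,\frac12]$, and $q$ with $dq/dp\le e^{nR}$,*

$$\mathrm{Tail}_k(F_q)\le\epsilon\quad\text{whenever}\quad k\ge(R/\epsilon)^Ce^{2R}.$$

**Corollary 2.3** (Proof in Appendix B.4). *For an absolute constant $C$ and all $\epsilon\in(0,\frac12]$:*

*(a) If $\|h\|_2\le1$ and $h$ contains only orders at least $k\ge3$, then*

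$$p\{\mathbb E_x[f_\theta h]\ge\epsilon\}\le\big((\epsilon^{-1}\log k)^C/k\big)^{n/2}.$$

*(b) On every data set, Theorem 2.2 applies to the exact posterior with $R=\max(1,-\frac1n\log\mathcal Z)$.*

*(c) Consider a ReLU perceptron with hidden widths $m_1,\dots,m_L$, logistic likelihood and prior $\mathcal N(0,I)$. Put $Q=(n+1)\prod_l(m_l+1)$, and suppose $(m_L+1)\log(N\sqrt Q)\le n$. On every data set of size $N$, the exact posterior prediction has $\mathrm{Tail}_k\le\epsilon$ for*

$$k\ge\big((2+N/n)/\epsilon\big)^C\,4^{N/n}.$$

The next theorem shows that independent concepts cannot share their cost.

**Theorem 2.4** (Proof in Appendix B.5). *Let $S_1,\dots,S_s$ be a basis of $V$. Suppose every member of $V$ has order at most $\min(K,n/2)$, where $K\ge3$. For every network with a Gaussian first layer and every $\epsilon>0$,*

$$p\big\{|\hat f_\theta(S_j)|\ge\epsilon\text{ for all }j\big\}\le\left(\frac{(\log K)^C}{M(V)}\right)^{n/2},$$

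*where $C$ depends only on $s$ and $\epsilon$.*

### 2.4 Concepts are selected by comparing information with price

Fix $L\ge4$ and $s$. Consider a ReLU perceptron with $L$ hidden layers of width $m\in[n^{0.3},n^{0.7}]$, logit $v_\theta$, and $f_\theta=\tanh(v_\theta/2)$. All weights and biases have prior $\mathcal N(0,1)$, which is the prior of Ren et al.

Let $V$ have dimension $s$, with all orders at most $\min(K,n/2)$ and $K\ge3$. Draw $N$ independent samples with

$$\mathbb E[y|x]=\psi(x)=\sum_{S\in V}\hat\psi(S)\chi_S(x).$$

Here $V$, $K$ and $\psi$ may depend on $n$. For a subspace $U\subseteq V$, let $H(U)$ be the entropy of $y$ given $(\chi_S(x))_{S\in U}$. Define

$$\mathcal L(U)=N\,H(U)+\frac n2\log M(U),\qquad\mathcal L^*=\min_U\mathcal L(U).$$

**Theorem 2.5** (Proof in Appendix B.6). *Let $n\to\infty$ and $N/(n\log\log K)\to\infty$. The following statements hold in probability over the data.*

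*(a) Both $-\log\mathcal Z$ and the mean-field infimum of $\mathcal F$ equal $\mathcal L^*+o(N)$.*

*(b) Let $q$ satisfy $\mathcal F(q)\le\mathcal L^*+o(N)$. This includes the exact posterior and the mean-field optimum. For every $\delta>0$, with $q$-probability tending to one, there is a subspace $U$ with $\mathcal L(U)\le\mathcal L^*+\delta N$ and*

$$\big|\hat f_\theta(S)-\hat\psi(S)\,\mathbf 1[S\in U]\big|\le\delta\quad\text{for all }S\in V.$$

Taking $V=\{\emptyset,S\}$ gives a sharp threshold.

**Corollary 2.6.** *Let $\psi=u\chi_S$, where $u\in(0,1]$ is fixed, $|S|=k\le n/2$ and $k\to\infty$. Put*

$$N^*=\frac{n\log k}{(1+u)\log(1+u)+(1-u)\log(1-u)}.$$

*Suppose $N/N^*\to\beta\in(0,\infty)$. For the exact posterior and for the mean-field optimum, $\hat F_q(S)$ tends in probability to $0$ if $\beta<1$, and to $u$ if $\beta>1$.*

**The exponents are optimal.** For $u=1$ we have $N^*=\frac n2\log_2k$. Above this threshold, $\mathcal Z=k^{-(1/2+o(1))n}$ and $\mathrm{Tail}_k\to1$. Hence neither the exponent $2R$ in Theorem 2.2 nor the exponent $n/2$ in Theorem 2.4 can be improved.

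**Understanding the rule.** Concepts of bounded order are free at this scale. Two disjoint concepts of order $k$ cost $n\log k$. Two that differ in one variable cost only about $\frac n2\log k$ together. The regression model of Ren et al. predicts that effects shrink gradually with the order. Here, away from ties, they are either kept or removed.

## 3. Conclusion and discussion

The avoidance of complex concepts is a property of exact Bayesian inference with a Gaussian first layer. Its strength is $\frac n2\log k$ nats per independent concept, and this price determines which concepts a deep ReLU BNN learns.

The results assume uniform binary inputs. They describe posteriors and variational optima, and do not say that an efficient algorithm finds them. In particular, we prove no comparison with networks trained by gradient descent. The bounds of Section 2.3 hold at every width, while the matching construction uses the stated range of widths. Theorems 2.4 and 2.5 treat a fixed number of concepts.

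## A. Discussion of related literature

**Prior probability and learning.** Valle-Pérez et al. (2019) and De Palma et al. (2019) study the preference of random networks for simple functions. Buzaglo et al. (2024) bound the prior probability of a narrow teacher from below.

Two recent works are closest to ours. Rubin et al. (2025) relate sample complexity to the prior probability of aligning with the target, and estimate its scaling for deep networks heuristically. Vaintrob and Hänni (2026) show that a prior cost characterizes learnability up to polynomial factors in the mean-field *width scaling*. We give upper bounds on this probability that are uniform over everything above the first layer, with the optimal constant in the exponent.

**Thresholds.** Barbier et al. (2019) prove sharp transitions for generalized linear models whose teacher is drawn from the prior. Rubin et al. (2024) derive first-order transitions in two-layer BNNs by methods of statistical physics. Ardeshir et al. (2022) show that minimum-norm two-layer interpolants need nearly $n^2$ samples for parities of order $\Omega(n)$. Coker et al. (2022) show that mean-field and exact inference can differ completely as the width grows with the data fixed, which is a different regime from ours.

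**Borrowed ideas.**

- Charging for weight precision goes back to Hinton and van Camp (1993). Achille and Soatto (2018) relate information in weights to information in features.
- Lemma 2.1 adapts the pinning method of Montanari (2008) and Raghavendra and Tan (2012).
- Lemma B.1 is in the spirit of the entropy method for random walks (Kaimanovich and Vershik, 1983).
- The Fourier estimate in B.5 is in the tradition of Halász (1977).
- The composed sawtooth in B.6 is from Telgarsky (2016).
- The passage from exponential posterior bounds to variational ones follows Ray and Szabó (2022).

## B. Proof of theorems

### B.1 Standard inequalities

We use the chain rule, convexity and data processing for KL divergence. In particular, $D$ is superadditive over groups of coordinates and increases on average under conditioning. We also use the following facts.

**(T1) Geometric Brascamp–Lieb inequality** (Barthe, 1998; entropic form in Lehec, 2013). Let $Y$ be a random $m\times d$ matrix. Let $u$ be a random unit vector with finitely many values and $\mathbb Euu^\top=I/d$. Then $\mathbb E_uD(Yu)\le D(Y)/d$.

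**(T2) Shannon–Stam inequality** (Stam, 1959). For independent centered vectors, $D(j^{-1/2}\sum_{a\le j}Y_a)\le j^{-1}\sum_aD(Y_a)$.

**(T3) Transport inequality** (Talagrand, 1996). A vector $Y$ can be coupled to a standard Gaussian $G$ with $\mathbb E|Y-G|^2\le2D(Y)$. Hence any two vectors can be coupled with $\mathbb E|Y-Y'|^2\le4D(Y)+4D(Y')$.

**(T4)** We have $\mathrm{TV}(P,P')^2\le\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P\|P')$. For every event $E$,

$$P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2.$$

In B.3–B.5, $X\lesssim Y$ means $X\le\lambda^CY$, with $C$ depending only on $s$. For real $z$, $\|z\|$ is the distance to the nearest integer.

### B.2 Proof of Lemma 2.1

Put $Z_j=Y_1+\dots+Y_j$. Let $O^+$ consist of $\zeta$, $W_{J_0}$ and all $Y_{a,r}$ with $r\le b/2$, including $a=1$. Information quantities are computed for fixed $\Omega$ and then averaged.

**Step 1. Partial sums carry little information.** Condition on the blocks, the vectors $u_{a,r}$ with $r\le b/2$, and the sets $\{\pm u_{a,r}:r>b/2\}$, but not on the numbering of the blocks. This fixes the $\sigma$-field of $O^+$. It also fixes the span $\Xi$ of the latter sets, which has dimension $Bb/2$.

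The unit vector $(u_1+\dots+u_j)/\sqrt j$ is still random. It is isotropic in $\Xi$, because the numbering, row order and signs are uniform. By the chain rule, the restriction of $W$ to $\Xi$ has expected divergence at most $nR$ given $O^+$. So (T1) gives

$$\mathbb E\,I(Z_j;O^+)\le\mathbb E\,D(Z_j/\sqrt j\mid O^+)\le\frac{nR}{Bb/2}\le4R.$$

The case $j=1$ gives $\mathbb E\rho_1\le4R$.

**Step 2. Pinning removes dependence.** Let $G_j(t)$ be the expectation of $I(Z_j;O)$ when $\pi=t$. It is a polynomial with values in $[0,4R]$ on $[0,1]$. Its derivative is the sum, over pinnable pairs, of the expected information gained by adding that pair to the other pins. These gains are nonnegative. Averaging over $t\in[0,1/\lambda]$ gives

$$\mathbb E\sum_{(a,r)\text{ pinnable, not pinned}}I(Z_j;Y_{a,r}\mid O)\le4R\lambda.$$

Call the pins *balanced* if every block has at most $b/\lambda$ of them. By Chernoff's bound, this fails with probability at most $Be^{-b/(6\lambda)}\le1/(2\lambda)$. When it holds, each block $a\ge2$ has at least $b/4$ terms in the sum.

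Fix the set of pinned pairs. For $a>j$ and unpinned $(a,r)$, exchanging $u_{a,r}$ and $u_{a,b}$ preserves the law of the design and changes neither $O$ nor $Z_j$. So $Y_{a,r}$ can be replaced by $Y_a$ in expectation. The blocks $a>j$ are exchangeable. Therefore

$$\mathbb E\big[\mathbf 1_{\rm balanced}\,I(Z_j;Y_{j+1}\mid O)\big]\le\frac{16R\lambda}{b(B-j)}.$$

**Step 3. The errors add.** Fix $\Omega$ and the value of $O$, and put $P_j=\nu_{u_1}*\dots*\nu_{u_j}$. By data processing,

$$\mathrm{KL}(Z_{j+1}\|P_{j+1})\le\mathrm{KL}\big((Z_j,Y_{j+1})\,\|\,P_j\otimes\nu_{u_{j+1}}\big)=\mathrm{KL}(Z_j\|P_j)+I(Z_j;Y_{j+1}).$$

Summing over $j$ and using (2),

$$\mathbb E[\mathbf 1_{\rm balanced}\,\mathrm{KL}(Z_B\|P_B)]\le16R\lambda(1+\log B)/b\le32/\lambda^2.$$

Pinsker's inequality now gives the total variation bound.

**Step 4. Proof of (3).** Fix $\Omega$. The density of $O$ under $q$, relative to its prior law, is at least $e^{-n}$ except with probability $e^{-n}$. When it is, the unpinned $Y_{a,r}$ have conditional density at most $e^{n(R+1)}$ relative to the standard Gaussian. For balanced pins, superadditivity gives

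$$b(1-1/\lambda)\sum_{a\ge2}\rho_a\le n(R+1)\le(B+1)b(R+1).$$

This implies (3), because $R\le\lambda$ and $B\ge\lambda^5$. ∎

### B.3 Two lemmas on sums of independent noises

Assume (2). Let $X_a=(Y_a,T_a)$, $2\le a\le B$, be independent elements of $\mathbb R^m\times\mathbb F_2^s$, where $s\ge0$. Suppose

$$\sum_aD(Y_a)\le\lambda^3B,\qquad\#\{a:D(Y_a)\le R+4\}\ge B/\lambda^2.\tag{4}$$

Let $P$ be the density of their sum, and define

$$d(z)=d_P(z)=\big\|\sqrt P-\sqrt{P(\cdot-z)}\big\|_2.$$

The squared modulus of the Fourier transform of $\sqrt P$ defines a probability measure $\mu$ on $\mathbb R^m\times\mathbb F_2^s$. By Plancherel's theorem,

$$d(v,\tau)^2=\int\big|1-e^{2\pi i(t\cdot v+\sigma\cdot\tau/2)}\big|^2d\mu(t,\sigma)\asymp\int\|t\cdot v+\sigma\cdot\tau/2\|^2\,d\mu(t,\sigma),\tag{5}$$

with absolute implied constants.

**Lemma B.1.** *For each $a$, let $(X_a^+,X_a^-)$ be a random pair such that choosing one member by a fair coin gives the law of $X_a$. If $\sum_a\mathbb E|Y_a^+-Y_a^-|^2\lesssim B$, then*

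$$\sum_a\mathbb E\,d(X_a^+-X_a^-)^2\lesssim1.$$

*Proof.* Split the indices into two sets $A,A'$, each of size at least $B/3$. It suffices to bound the sum over $A$. Draw independent pairs $\omega=(X_a^\pm)_{a\in A}$ and independent fair signs $\xi_a$. Then

$$X=\sum_{a\in A}X_a^{\xi_a}+\sum_{a\in A'}X_a$$

has density $P$.

Fix $\omega$. Up to a translation, the real component of $X$ is $Y^0+\sum_A\xi_av_a$, where

$$Y^0=\sum_{A'}(Y_a-\mathbb EY_a),\qquad v_a=(Y_a^+-Y_a^-)/2.$$

Mutual information is at most the average divergence from any fixed law. Using $\mathcal N(0,|A'|I)$ as that law,

$$\sum_{a\in A}I(\xi_a;X)\le I(\xi;X)\le s\log2+D\big(Y^0/\sqrt{|A'|}\big)+\frac{\sum_A|v_a|^2}{2|A'|}.$$

Centering does not increase $D$. So (T2) and (4) show that the right side has expectation $\lesssim1$.

Let $P_a$ be the law of $X-X_a^{\xi_a}$ given $\omega$. The two laws of $X$ given $\xi_a=\pm1$ are the translates of $P_a$ by $X_a^\pm$. Comparing each with their mixture by (T4) gives

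$$I(\xi_a;X)\ge\tfrac14d_{P_a}(X_a^+-X_a^-)^2.$$

Now $P_a$ depends only on the other pairs, and $P$ is a mixture of translates of these laws. The map $P\mapsto d_P(z)^2$ is convex and translation invariant. Averaging over the other pairs thus gives $d(z)^2\le\mathbb E\,d_{P_a}(z)^2$ for every $z$, which completes the proof. ∎

**Lemma B.2.** *For every subspace $\Theta\subseteq\mathbb R^m$ of dimension at most $s+1$, there is a random $\Delta\in\Theta$ such that:*

*(i) $\mathbb E\,d(\Delta,0)^2\lesssim1/B$.*

*(ii) If $\Gamma\subseteq\Theta$ is Borel and $\Pr(\Delta\in\Gamma)\ge1-1/\lambda$, then some translate of $\Gamma$ has standard Gaussian measure $\gtrsim e^{-R}$ in $\Theta$.*

*Proof.* Write $Y_a=Y_a^\Theta+Y_a^\perp$. Let $X_a^\pm$ be conditionally independent copies of $X_a$ given $(Y_a^\perp,T_a)$. By (T3),

$$\mathbb E|Y_a^+-Y_a^-|^2\le2\,\mathbb E|Y_a^\Theta|^2\le4(s+1)+8D(Y_a),$$

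so Lemma B.1 applies. By (4), there is an $a$ with $D(Y_a)\le R+4$ for which $\Delta=Y_a^+-Y_a^-$ satisfies (i).

Let $\beta$ be the supremum of the Gaussian measures of the translates of $\Gamma$. Replace the $\Theta$-component of $Y_a^+$ by an independent standard Gaussian. The divergence of the original law of the pair from the new law is

$$\mathbb E\,D(Y_a^\Theta\mid Y_a^\perp,T_a)\le R+4+s\log2.$$

Under the new law, $\Delta\in\Gamma$ has probability at most $\beta$. By (T4),

$$(1-1/\lambda)\log(1/\beta)\le R+4+(s+1)\log2.$$

Since $R\le\lambda$, this gives $\log(1/\beta)\le R+O_s(1)$. ∎

### B.4 Proof of Theorem 2.2 and Corollary 2.3

**Step 1. The independent sum is smooth in every direction.** Take $s=0$ in B.3. We claim that

$$d(v)\lesssim e^R(1+|v|)/\sqrt B\quad\text{for all }v.\tag{6}$$

For $v\ne0$, apply Lemma B.2 to the line through $v$. Fix $t$, and put $\alpha=t\cdot v/|v|$ and $\eta^2=\lambda\,\mathbb E\|t\cdot\Delta\|^2$. By Markov's inequality, $\Gamma=\{y\in\Theta:\|t\cdot y\|\le\eta\}$ satisfies the hypothesis of (ii).

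If $\alpha\ne0$, this set consists of intervals of length $2\eta/|\alpha|$ with period $1/|\alpha|$. Each translate has Gaussian measure at most $2\eta(1+1/|\alpha|)$. Hence

$$\min(1,\alpha^2)\lesssim e^{2R}\,\mathbb E\|t\cdot\Delta\|^2.$$

Also $\|t\cdot v\|^2\le(1+|v|^2)\min(1,\alpha^2)$. Integrating against $\mu$ and using (5) and (i) proves (6).

**Step 2. Parameters.** Put $\lambda=C_0R/\epsilon$ and $k_0=\lceil\lambda^{C_1}e^{2R}\rceil$. We choose the absolute constant $C_1$ large, and then $C_0$ large. It suffices to bound $\mathrm{Tail}_{k_0}$, and we may assume $k_0\le n$. Choose a power of two $b\in[n\lambda^5/k_0,\,2n\lambda^5/k_0)$. Then $k_0/(4\lambda^5)\le B\le k_0$, and (2) holds.

Given side information satisfying (3), the numbers $D(\nu_{u_a})$, $a\ge2$, are independent with average expectation at most $R+3$. The expected number of them that are at most $R+4$ is at least $(B-1)/(R+4)$. By the Markov and Chebyshev inequalities, the laws $\nu_{u_2},\dots,\nu_{u_B}$ satisfy (4) with probability $1-O(1/\lambda)$. Let $P$ be their convolution.

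**Step 3. Resampling one block.** Redraw the Hadamard vectors of $J_1$, obtaining $u_1'$ and $x'$. The side information is unchanged. Apply Lemma 2.1 to both inputs. Since $|g|\le1$,

$$\mathbb E|F_q(x)-F_q(x')|\le20/\lambda+2\,\mathbb E\,\mathrm{TV}(\nu_{u_1}*P,\ \nu_{u_1'}*P).$$

Couple $\nu_{u_1}$ and $\nu_{u_1'}$ by (T3), and call the difference $v$. Overall, $\mathbb E|v|^2\le8\,\mathbb E\rho_1\le32R$. The last total variation distance is at most the conditional expectation of $d(v)$. By (6) and the choice of $C_1$,

$$\mathbb E|F_q(x)-F_q(x')|\le O(1/\lambda)+\lambda^Ce^R/\sqrt B=O(1/\lambda).$$

A set of size at least $k_0$ misses $J_1$ with probability at most $(1-b/n)^{k_0}\le\frac12$. Therefore

$$\mathrm{Tail}_{k_0}(F_q)\le2\sum_S\hat F_q(S)^2\Pr(S\cap J_1\ne\emptyset)=\mathbb E(F_q(x)-F_q(x'))^2=O(1/\lambda).$$

This is at most $\epsilon$ for large $C_0$. ∎

**Proof of Corollary 2.3.** (a) Condition the prior on the event $E$ in question, and put $R=\max(1,-\frac1n\log p(E))$. By Cauchy–Schwarz, $\mathrm{Tail}_k(F_q)\ge\epsilon^2$. Theorem 2.2 forces $k<(2R/\epsilon^2)^Ce^{2R}$. Together with $p(E)\le e^{-n(R-1)}$, this proves the claim when $R\le\log k$. Otherwise $p(E)\le k^{-n}$.

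(b) The likelihood is at most one, so the posterior density is at most $1/\mathcal Z$.

(c) In (1), let $q$ equal the prior except that the output parameters have standard deviation $1/(N\sqrt Q)$. Induction over layers gives $\mathbb E_qv_\theta(x)^2\le N^{-2}$ for the logit. The logistic loss is at most $\log2+|v_\theta|$. Hence

$$-\log\mathcal Z\le N\log2+1+(m_L+1)\log(N\sqrt Q).$$

So Theorem 2.2 applies with $R=2+(N/n)\log2$. ∎

### B.5 Proof of Theorem 2.4

For $A\subseteq[n]$, let $\mathrm{odd}(A)$ count the blocks $J_a$, $a\ge2$, that meet $A$ in an odd number of points.

**Lemma B.3.** *Under (2), if $1\le|A|\le n/2$, then $\mathrm{odd}(A)\ge\frac1{16}\min(|A|,B/\lambda)$ with probability $1-O(1/\lambda)$.*

*Proof.* A coordinate lies in $J_0\cup J_1$ with probability at most $2/B$. Two coordinates share a block with probability at most $1/B$. If $|A|\le\lambda$, a union bound gives $\mathrm{odd}(A)=|A|$ with the required probability.

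Otherwise put $\ell=\min(|A|,\lfloor B/\lambda\rfloor)\ge\lambda$. Choose distinct $i_1,\dots,i_\ell\in A$ and $j_1,\dots,j_\ell\notin A$. Call $r$ good if $i_r$ lies in a block $J_a$, $a\ge2$, that contains no other chosen coordinate. Each $r$ is bad with probability at most $3/\lambda$. So at least $\ell/2$ are good, except with probability $6/\lambda$.

Now exchange each pair $i_r,j_r$ independently with probability $\frac12$. The partition stays uniform, and the parities of the blocks attached to good indices become independent fair bits. By Chebyshev's inequality, at least $\ell/8$ are odd with probability $1-O(1/\ell)$. ∎

We turn to the theorem. We may take $K$ to be the largest order in $V$, and assume it large in terms of $s$ and $\epsilon$. Otherwise the bound exceeds one for large $C$.

Fix the signs of the $s$ effects, and let $E$ be the resulting event. Put $q=p(\cdot|E)$, $R=\max(1,-\frac1n\log p(E))$ and $\lambda=(\log K)^2$. It suffices to prove

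$$e^{-R}\lesssim M(V)^{-1/2},\tag{7}$$

and then sum over the $2^s$ sign patterns. Since $M(V)\le K^s$, we may assume $R\le s\log K$. Choose a power of two $b\in[n\lambda^5/K,\,2n\lambda^5/K)$. Then (2) holds and $K\lesssim B\le K$.

**Step 1. One value of the side information retains all $s$ effects.** Let $\mathcal G$ be the group generated by flipping a whole block $J_a$, $a\ge2$, or a single coordinate of $J_1$. For nonempty $A$, the function $\chi_A$ is $\mathcal G$-invariant with probability $O(1/\lambda)$. This follows from Lemma B.3 if $|A|\le n/2$. A larger set misses $J_1$ with probability at most $2^{-b}$.

For $|h|\le1$, Parseval's identity then shows that the $\mathcal G$-average of $h$ at $x$ has mean squared deviation $O(1/\lambda)$ from $\mathbb Eh$. The law of $x$ given $\Omega_0$ is $\mathcal G$-invariant, so

$$\mathbb E\big|\mathbb E[h(x)\mid\Omega_0]-\mathbb Eh\big|=O(\lambda^{-1/2}).$$

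Apply this to $h=f_\theta\chi_{S_j}$ for each $\theta\in E$, and recall that $\mathcal S$ is a function of $(\theta,\Omega_0)$. With Lemmas 2.1 and B.3 and Markov's inequality, we can fix a value of $\mathcal S$ for which:

- $|\mathbb E[f_\theta(x)\chi_{S_j}(x)\mid\mathcal S]|\ge3\epsilon/4$ for all $j$;
- the total variation error of Lemma 2.1, averaged over $x$, is at most $\epsilon/8$;
- inequality (3) holds;
- $\mathrm{odd}(S)\gtrsim|S|$ for every nonempty $S\in V$.

**Step 2. Passing to independent noises.** Define $T_a\in\mathbb F_2^s$ by $\chi_{S_j\cap J_a}(x)=(-1)^{(T_a)_j}$. Let $X_1,\dots,X_B$ be independent, with $X_a$ distributed as $(Y_a,T_a)$ given $\mathcal S$. By convexity $D(Y_a)\le\rho_a$, so (3) implies (4). Let $d$ and $\mu$ refer to $X_2+\dots+X_B$.

The $u_a$ are independent given $\mathcal S$. Hence $(Y,T)=X_1+\dots+X_B$ is within total variation $\epsilon/8$ of the true conditional law of $\sum_a(Y_a,T_a)$. With $\tilde g(y)=g(W_{J_0}x_{J_0}+\sqrt b\,y,\zeta)$, we obtain

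$$|\mathbb E\,\tilde g(Y)(-1)^{(T)_j}|\ge\epsilon/2\quad\text{for all }j.$$

Translation by $(0,\tau)$, $\tau\ne0$, reverses the sign of one of these expectations. It therefore moves the law by at least $\epsilon/2$ in total variation. Removing the independent summand $X_1$ cannot decrease this distance, so $d(0,\tau)\ge\epsilon/2$. By (5),

$$\mu\{(t,\sigma):\sigma\cdot\tau=1\}\ge\epsilon^2/16\quad\text{for all }\tau\ne0.\tag{8}$$

**Step 3. Short translations that flip the concepts.** Flipping block $a$ adds $\tau_a=(|S_j\cap J_a|\bmod2)_j$ to $T_a$. Draw $u$ uniformly from $\mathcal U_a$, and couple $\nu_u$ with $\nu_{-u}$ by (T3). This gives a pair as in Lemma B.1, with discrete difference $\tau_a$ and $\mathbb E|Y_a^+-Y_a^-|^2\le8\rho_a$. Hence there are deterministic vectors $v_a$ with

$$\sum_{a\ge2}\big[d(v_a,\tau_a)^2+|v_a|^2/B\big]\lesssim1.$$

We choose $a_1,\dots,a_s$ in turn. At stage $j$, take a nonempty $S_j'\in V$ that meets $J_{a_1},\dots,J_{a_{j-1}}$ evenly. It exists because there are only $j-1<s$ linear conditions. Put $k_j=|S_j'|$. Among the $\gtrsim k_j$ blocks meeting $S_j'$ oddly, let $a_j$ have the smallest summand above. Then

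$$d(v_{a_j},\tau_{a_j})^2\lesssim1/k_j,\qquad|v_{a_j}|^2\lesssim B/k_j.\tag{9}$$

The matrix $(|S_j'\cap J_{a_i}|\bmod2)$ is triangular with unit diagonal. So the $S_j'$ form a basis of $V$, and the $\tau_{a_j}$ form a basis of $\mathbb F_2^s$. In particular, $\prod_jk_j\ge M(V)$.

**Step 4. Independent frequencies.** Let $\Theta$ be the span of the $v_{a_j}$, and take $\Delta$ from Lemma B.2. By (5) and (9),

$$\int\Big[B\,\mathbb E\|t\cdot\Delta\|^2+\sum_jk_j\|t\cdot v_{a_j}+\sigma\cdot\tau_{a_j}/2\|^2\Big]d\mu\lesssim1.$$

The integrand is therefore $\lesssim1$ outside a set of measure at most $1/\lambda<\epsilon^2/16$. By (8), the $\sigma$-parts of the remaining points lie in no hyperplane. Choose such points $(t_i,\sigma_i)$, $i\le s$, whose $\sigma_i$ form a basis. Replace each $t_i$ by its projection onto $\Theta$, which changes none of the products above.

There are then integers $\alpha_{ij}\equiv\sigma_i\cdot\tau_{a_j}\pmod2$ such that

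$$|2t_i\cdot v_{a_j}-\alpha_{ij}|\lesssim k_j^{-1/2},\qquad\mathbb E\|t_i\cdot\Delta\|^2\lesssim1/B.\tag{10}$$

The matrix $(\alpha_{ij})$ has odd determinant, so it is nonsingular.

**Step 5. Counting.** By (10) and Markov's inequality, there is an integer $Q\ge1$ with $\sqrt B\lesssim Q\le\sqrt B$ such that

$$\Gamma=\{y\in\Theta:\|t_i\cdot y\|\le1/(2Q)\text{ for all }i\}$$

contains $\Delta$ with probability at least $1-1/\lambda$. (For $Q=1$ this is automatic.) The Fejér kernel gives

$$\mathbf 1\big[\|z\|\le\tfrac1{2Q}\big]\le\frac3Q\sum_{|c|<Q}\Big(1-\frac{|c|}Q\Big)e^{2\pi icz}.$$

So every translate of $\Gamma$ has Gaussian measure at most

$$(3/Q)^s\sum_{c\in\mathbb Z^s,\ |c|_\infty<Q}\exp\Big(-2\pi^2\Big|\sum_ic_it_i\Big|^2\Big).$$

The terms with $|\sum_ic_it_i|>\lambda$ contribute at most $6^se^{-\lambda^2}\le K^{-s}$. For every other term, (9) and (10) give

$$\Big|\sum_ic_i\alpha_{ij}\Big|\lesssim|v_{a_j}|+Qk_j^{-1/2}\lesssim\sqrt{B/k_j}\quad\text{for all }j.$$

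These $s$ integers determine $c$, and $B/k_j\gtrsim1$. Hence there are $\lesssim\prod_j\sqrt{B/k_j}$ such terms.

Every translate of $\Gamma$ thus has measure $\lesssim\prod_jk_j^{-1/2}\le M(V)^{-1/2}$. Lemma B.2(ii) gives (7). ∎

### B.6 Proof of Theorem 2.5

For a function $h$ and a subspace $U$, write $h_U=\sum_{S\in U}\hat h(S)\chi_S$. This is the conditional expectation of $h$ given $(\chi_S)_{S\in U}$.

**Step 1. A mean-field distribution attains the price.** Fix $U$, with a basis $A_1,\dots,A_r$ attaining $M(U)$, and put $k_j=|A_j|$. Fix $\epsilon\in(0,\frac12)$, and then a small $\kappa>0$. Constants in this step may depend on $s,L,\epsilon,\kappa$. All parameters entering unused units keep their prior.

*First layer.* Choose an integer $\beta_j\in[\sqrt{k_j}/\kappa,\sqrt{k_j}/\kappa+2]$ with the parity of $k_j$. The integer

$$z_j^0=\tfrac12\Big(\sum_{i\in A_j}x_i+\beta_j\Big)$$

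lies in $[0,\beta_j]$ with probability at least $1-\kappa^2$, and its parity determines $\chi_{A_j}(x)$.

Put $a_j=\sqrt{n/k_j}$. Give unit $j$ mean weights $a_j\mathbf 1_{A_j}$, mean bias $a_j\beta_j$, and variance $\kappa^2/k_j$ on all $n+1$ parameters. Its output divided by $2a_j$ is $z_j=\mathrm{ReLU}(z_j^0+e_j)$, where $e_j$ is centered Gaussian with variance at most $\kappa^2$. Its KL cost is at most

$$\frac n2+\frac{n\beta_j^2}{2k_j}+\frac{n+1}2\log\frac{k_j}{\kappa^2}=\frac n2\log k_j+O(n).$$

*Means of the upper layers.* Choose an integer $w=O(n^{1/4})$ with $w^2\ge\max_j\beta_j$. Let $\Lambda$ be continuous, equal to $\mathrm{dist}(\cdot,2\mathbb Z)$ on $[0,w]$, and constant on each side of that interval. It is a combination of $\mathrm{ReLU}(\cdot-i)$, $0\le i\le w$, with coefficients of size at most $2$. Layers two and three compute

$$b_j=\Lambda\big(w\Lambda(z_j/w)\big)\in[0,1].$$

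This is 1-Lipschitz in $z_j$ and equals $\mathrm{dist}(z_j,2\mathbb Z)$ on $[0,w^2]$. So $b_j$ is within $|e_j|$ of the parity of $z_j^0$ whenever $z_j^0\in[0,\beta_j]$.

For each $c\in\{0,1\}^r$, layer four computes

$$\mathrm{ReLU}\Big(1-\sum_{c_j=0}b_j-\sum_{c_j=1}(1-b_j)\Big).$$

Further layers copy these units. The output weights unit $c$ by $2\,\mathrm{artanh}((1-\epsilon)\psi_U)$, evaluated at the parity pattern $c$. The resulting logit $v^\circ$ is bounded and Lipschitz in $(b_j)$, with constants independent of $\kappa$. At the exact parities its expected loss is at most $H(U)-\log(1-\epsilon)$. For small $\kappa$, its expected loss is thus at most $H(U)+3\epsilon$.

The construction uses $O(n^{1/4})\le m$ units per layer. The squared means above the first layer sum to $O(w^4)=O(n)$.

*Variances of the upper layers.* Connections from unused units to used units have mean zero. Give variance $n^{-C_2}$ to every parameter entering a used unit above the first layer, including the output. There are $O(n^{1/4}m)$ such parameters, so their variances cost $O(n^{0.95}\log n)$.

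All activations have second moments at most $n^{O(L)}$, uniformly in $x$ and $C_2\ge0$. Induction over layers gives $\mathbb E|v_\theta(x)-v^\circ(x)|^2\le n^{O(L)-C_2}$, which tends to zero for a large constant $C_2$.

The loss $\mathbb E_q[-\log p(y|x,\theta)]$ is now bounded uniformly in $(x,y)$, and has mean at most $H(U)+4\epsilon$. The total KL cost is at most $\frac n2\log M(U)+O(n)$, and $n=o(N)$. Apply Chebyshev's inequality and let $\epsilon\to0$. In probability,

$$-\log\mathcal Z\le\inf_{\text{mean-field}}\mathcal F\le\mathcal L^*+o(N).\tag{11}$$

**Step 2. No region of weight space does better.** The function $(f_\theta)_V$ is a point of $[-1,1]^{2^s}$. Fix a small $\eta>0$, and partition this cube into finitely many cells of sup-norm diameter at most $\eta$. We identify each cell with the corresponding set of weights.

For a cell, pick a point $h$ in it, and let $U$ be spanned by the sets with $|\hat h(S)|\ge2\eta$. These sets contain a basis of $U$, and have effect of size at least $\eta$ throughout the cell. By Theorem 2.4 and the assumption on $N$,

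$$p(\text{cell})\le M(U)^{-n/2}e^{o(N)}.$$

Put $\eta'=(2^{s+1}+1)\eta$ and $\phi=(1-\eta')h_U$. In the cell, $|(f_\theta)_V-h_U|\le\eta'$. The label is independent of $x$ given $(\chi_S(x))_{S\in V}$, so

$$\mathbb E\,\frac{1+yf_\theta(x)}{1+y\phi(x)}=\mathbb E\,\frac{1+y(f_\theta)_V(x)}{1+y\phi(x)}\le\frac1{1-\eta'}.$$

By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\eta N}$,

$$\int_{\text{cell}}p(\mathcal D|\theta)\,dp\le p(\text{cell})\,e^{\eta N}(1-\eta')^{-N}\prod_{i=1}^N\frac{1+y^{(i)}\phi(x^{(i)})}2.$$

The loss of $\phi$ is bounded. By Pinsker's inequality, its mean is at least $H(U)+\frac12\|\psi_U-\phi\|_2^2$. So with probability tending to one, every cell satisfies

$$\int_{\text{cell}}p(\mathcal D|\theta)\,dp\le\exp\Big(-\mathcal L(U)-\frac N2\|\psi_U-\phi\|_2^2+O_s(\eta)N\Big).\tag{12}$$

Summing over cells and letting $\eta\to0$ gives $-\log\mathcal Z\ge\mathcal L^*-o(N)$. With (11), this proves (a).

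**Step 3. Concentration.** Take $\eta$ small in terms of $\delta$ and $s$. Call a cell bad if $\mathcal L(U)>\mathcal L^*+\delta N$ or $\|\psi_U-\phi\|_2>\delta/2$. By (11) and (12), the bad cells have total posterior mass at most $e^{-cN}$ for some $c>0$, with probability tending to one.

In every other cell, $\|(f_\theta)_V-\psi_U\|_2\le\delta/2+2\eta'\le\delta$, which gives the conclusion of (b).

Finally, (1) and (a) give $\mathrm{KL}(q\|p(\cdot|\mathcal D))=o(N)$. By (T4), the bad cells have $q$-probability at most $(o(N)+\log2)/(cN)$, which tends to zero. ∎
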